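# A two-phase interior point method below the $\sqrt n$ bound for linear programs with sufficiently perturbed right-hand side and cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a linear program with $n$ variables and an arbitrary constraint matrix of full row rank, whose right-hand side and cost carry Gaussian noise of size $\sigma$. Suppose that its optimal primal-dual pair has Euclidean norm at most $R\sigma\sqrt n$, where $1\le R\le n^{1/4}$. We give a two-phase method that finds this pair exactly, except with probability $\delta$, using $n^{3/7}R^{2/7}\,\mathrm{polylog}(n/\delta)$ factorizations of normal matrices. Arithmetic is exact, and a factorization includes the computation of leverage scores. The bound does not involve the conditioning of the constraint matrix, and its leading factor is below $\sqrt n$ whenever $R<n^{1/4}$. Phase one partitions the variables using one fixed normal matrix. Phase two follows a barrier built from the determinant of the reduced augmented matrix of that partition. Its iteration count is governed by the number of variables that the partition leaves undecided, which we bound by a change of variables in the space of data.

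## 1 Introduction

The cost of an interior point method (IPM) for linear programming (LP) is dominated by its linear algebra. One may try to make each linear system cheaper, or to need fewer of them. This paper uses a structure found in the first line of work to make progress on the second.

Chai and Toh [3] split the variables into two groups by the size of $z_i/x_i$ and eliminate one group, which leaves a reduced augmented system. Their two-phase algorithm works with the normal equations until the groups have separated, and then changes to the reduced system, which they observe to get easier as the optimum is approached. Basis preconditioners behave similarly [15], [18], and another switching strategy appears in [23]. The analysis in [3] is asymptotic in the barrier parameter $\mu$. It does not say how many variables are undecided at a given $\mu$, when to switch, or whether two phases can be provably better than one.

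For an LP with $m$ equations and $n$ variables, the classical iteration bound is $\sqrt n$ times a logarithm [17]. Lee and Sidford [12] reduced this to $\sqrt{\min(m,n-m)}$, up to logarithms. Average-case and smoothed analyses [22], [19], [10] control the logarithm but keep the square root. Smaller exponents are known for special matrices, as in unit-capacity flows [14] and problems with M-matrices [21]. First-order methods have bounds that are polynomial in a condition number of the matrix [7]. For general matrices with $m$ and $n-m$ of order $n$, we know of no earlier bound for exact solution, worst-case or smoothed, that is free of such condition numbers and polynomially below $\sqrt n$.

We obtain such a bound when the right-hand side and cost are perturbed. The matrix is not perturbed, so its sparsity is kept. If the noise has size $\sigma$ and the optimal pair has norm at most $R\sigma\sqrt n$, with $1\le R\le n^{1/4}$, then with high probability
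$$n^{3/7}R^{2/7}\,\mathrm{polylog}(n)$$
factorizations suffice. The proof has two main parts.

- For every matrix, the perturbation leaves only about $n\sqrt\mu/\sigma$ undecided variables at parameter $\mu$. This is a determinantal relative of the isolation lemmas used in smoothed analysis [2].
- There is a barrier for which variables that are clearly basic or clearly nonbasic contribute almost nothing to the iteration count.

The barrier adapts Vaidya's volumetric barrier [20] and the Lewis weights and mixed norm of Lee and Sidford [12]. Their weights sum to the rank. Ours are taken relative to a partition, on its primal and dual sides separately, and their sum is controlled by the number of undecided variables.

The dependence on $R$ is polynomial, whereas the $\sqrt n$ bounds depend on the noise only logarithmically. There is therefore no gain for $R\ge n^{1/4}$. We also do not improve the best arithmetic counts for dense problems [5], and we report no experiments.

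We write $\|\cdot\|$ for the 2-norm. For a nonnegative vector $w$, or the diagonal matrix it defines, $\|h\|_w^2=\sum_iw_ih_i^2$. Scalar operations act on vectors entrywise, and $\triangle$ is the symmetric difference of sets. Given $R\ge1$ and $\delta\in(0,1/2)$, we put $\ell=\log(nR/\delta)$. The notation $\tilde O(X)$ stands for a quantity at most $(2\ell)^{O(1)}X$. All implied constants are absolute.

Section 2 fixes the model, and section 3 collects facts on the reduced augmented matrix. Section 4 counts the undecided variables. The barrier is constructed in section 5 and the algorithm in section 6. Section 7 proves the main theorem, and section 8 concludes.

## 2 Problem formulation

Let $A\in\mathbb R^{m\times n}$ have full row rank, with $1\le m<n$ and $n\ge3$. Consider
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge0\}. \tag{1}$$
The data are
$$b=\bar b+\sigma Ag_1,\qquad c=\bar c+\sigma g_2, \tag{2}$$
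where $\bar b,\bar c$ are arbitrary and $g_1,g_2\in\mathbb R^n$ are independent standard Gaussian vectors. The noise in $b$ amounts to shifting the $n$ lower bounds independently. Perturbations of bounds and costs are used for the simplex method in [1]. We seek an optimal pair $(x^*,z^*)$ satisfying
$$\|x^*\|^2+\|z^*\|^2\le R^2\sigma^2n. \tag{3}$$
After dividing $b$ and $c$ by $\sigma$, we take $\sigma=1$ in the proofs and in the algorithm.

By a *factorization* we mean the following work for a positive diagonal matrix $\Theta$: solving a system with $A\Theta A^T$, and computing the leverage scores, which are the diagonal entries of
$$P=\Theta^{1/2}A^T(A\Theta A^T)^{-1}A\Theta^{1/2}.$$
These require the inverse only on the sparsity pattern of $A\Theta A^T$, so their cost is of the same order as that of the sparse Cholesky factorization [11]. We assume exact real arithmetic, including $\exp$ and $\log$.

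Let $B\subseteq\{1,\dots,n\}$ be any set, not necessarily a basis, and let $N$ be its complement. We call $s=(x_B,z_N)$ the *large* variables and $q=(z_B,x_N)$ the *small* variables of this partition. Let $\mathcal F$ be the affine space of pairs $(s,q)$ with $Ax=b$ and $c-z\in\mathcal R(A^T)$, without sign constraints. Since $\mathcal N(A)\perp\mathcal R(A^T)$,
$$(s-s')^T(q-q')=0\qquad\text{for all }(s,q),(s',q')\in\mathcal F. \tag{4}$$

## 3 Determinant of the reduced augmented matrix

For a positive vector $\omega$, let $\Omega=\mathrm{diag}(\omega)$. Define $\Theta$ by $\theta_i=1/\omega_i$ on $B$ and $\theta_i=\omega_i$ on $N$. Up to a block row operation and diagonal scalings, the reduced augmented matrix of [3] is
$$\begin{bmatrix}A_N\Omega_NA_N^T&A_B\\A_B^T&-\Omega_B\end{bmatrix}.$$
By the Cauchy–Binet formula, the absolute value of its determinant is
$$\mathcal D_B(\omega)=\det(A\Theta A^T)\prod_{i\in B}\omega_i=\sum_{|S|=m}\det(A_S)^2\prod_{i\in S\triangle B}\omega_i. \tag{5}$$
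Put $F(u)=\log\mathcal D_B(e^u)$, $p=\nabla F$ and $C=\nabla^2F$, where $u=\log\omega$.

**Lemma 3.1** *Let $I$ be $B$ or $N$.*

*(a) $p_i=P_{ii}$ on $N$ and $p_i=1-P_{ii}$ on $B$. Hence $\sum_Np_i-\sum_Bp_i=m-|B|$.*

*(b) $0\preceq C\preceq2\,\mathrm{diag}(p)$ and $|(Ch)_i|\le2p_i\|h\|_\infty$. Hence $p(u+h)\le e^{2\|h\|_\infty}p(u)$.*

*(c) $C_{II}=\mathrm{diag}(p_I)-Q$, where $Q\succeq0$ and $|(Qh)_i|\le p_i\|h\|_{p_I}$. The function $\log\mathcal D_B$ is concave in $\omega_I$.*

*(d) For $i\in I$, the ratio $p_i/\omega_i$ is nonincreasing in $\omega_j$ for $j\in I$, and nondecreasing in $\omega_j$ for $j\notin I$.*

**Proof.** The derivative of $\log\det(A\Theta A^T)$ in $\log\theta_i$ is $P_{ii}$, and $\mathrm{tr}\,P=m$. This gives (a).

Differentiating again gives $C_{ii}=p_i(1-p_i)$. For $j\ne i$, we get $C_{ij}=-P_{ij}^2$ if $i,j$ lie on the same side of the partition, and $C_{ij}=P_{ij}^2$ otherwise. These signs, together with $C_{ii}\le p_i$, give (d). Since $P^2=P$, we have $\sum_{j\ne i}|C_{ij}|=C_{ii}$, which gives (b).

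The matrix $Q$ is the entrywise square of a principal submatrix of $P$ or of the complementary projector. Thus $Q\succeq0$, $0\le Q_{ij}\le p_ip_j$ and $\sum_jQ_{ij}\le p_i$. The Cauchy–Schwarz inequality gives the bound on $Qh$. Finally, the Hessian of $\log\mathcal D_B$ in $\omega_I$ is $-\Omega_I^{-1}Q\Omega_I^{-1}$. □

A small $p_i$ means that the leverage score of variable $i$ agrees with its side of the partition. We regard $\sum_ip_i$ as the *number of undecided variables*.

**Lemma 3.2** *For every $f\in\mathbb R^n$ there is exactly one $(s,q)\in\mathcal F$ with $q+\Omega s=f$, and one factorization computes it. If $f$ changes by $\Delta f$, then*
$$\|\Delta s\|_\omega\le\|\Delta f\|_{1/\omega},\qquad |\Delta s_i|^2\le\frac{p_i}{\omega_i}\|\Delta f\|_{1/\omega}^2.$$

**Proof.** The equation reads $\Theta^{-1/2}x+\Theta^{1/2}z=\Omega^{-1/2}f$. With $Ax=b$ and $z=c-A^Ty$, it is a system for $y$ with matrix $A\Theta A^T$. Put $h=\Omega^{-1/2}\Delta f$. Then $\Theta^{1/2}\Delta z=Ph$ and $\Theta^{-1/2}\Delta x=h-Ph$. So $\sqrt{\omega_i}\,\Delta s_i$ equals $(Ph)_i$ on $N$ and $(h-Ph)_i$ on $B$. Both bounds follow. □

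**Lemma 3.3** *Let $K\supseteq B\triangle B'$. Suppose that $\omega_i\le\omega_i'$ outside $K$, and that $\omega_i,\omega_i'\in[e^{-\lambda},e^{\lambda}]$ on $K$. Then $\log\mathcal D_B(\omega)\le\log\mathcal D_{B'}(\omega')+2\lambda|K|$.*

**Proof.** Compare the two sums (5) term by term. □

## 4 Undecided variables

### 4.1 A change of variables

A *curve* is a pair $(\alpha,\eta)$ of continuous, piecewise smooth functions on $(0,\infty)$ such that $\alpha'>0$, $\alpha(r)>\eta(r')$ for all $r,r'$, and either $\eta'<0$ or $\eta\equiv0$. For example, $(r,0)$ describes strict complementarity.

For $v\in\mathbb R^n$ without zero entries, let $B(v)=\{i:v_i>0\}$. Let $(x(v),z(v))$ be the pair whose large variables for the partition $B(v)$ are $\alpha(|v|)$, and whose small variables are $\eta(|v|)$. Define
$$E(v,y)=\big(Ax(v),\ A^Ty+z(v)\big).$$
Block elimination and (5) show that the absolute Jacobian determinant of $E$ is
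$$\mathcal J(v)=\mathcal D_{B(v)}\!\left(-\frac{\eta'(|v|)}{\alpha'(|v|)}\right)\prod_i\alpha'(|v_i|). \tag{6}$$
The case $\eta\equiv0$ follows by continuity. We call $v$ a *solution on the curve* if $\mathcal J(v)>0$ and $E(v,y)=(b,c)$ for some $y$.

**Lemma 4.1** *(a) Given data have at most one solution on a curve.*

*(b) Mark the quantities of a second curve by a tilde, and let $d(v)=\|(\tilde x(v)-x(v),\,\tilde z(v)-z(v))\|$. With probability at least $1-\delta$, the solution $v$ on the first curve, if there is one, satisfies*
$$\log\frac{\tilde{\mathcal J}(v)}{\mathcal J(v)}\le\sqrt{2n}\,d(v)+d(v)^2+2\log\frac2\delta. \tag{7}$$

**Proof.** (a) Two solutions $v,v'$ satisfy $\sum_i(x_i-x_i')(z_i-z_i')=0$. Every term is nonpositive. A term is negative if $v_i$ and $v_i'$ have opposite signs, or if $\eta$ is strictly decreasing and $v_i\ne v_i'$. This leaves only the case $\eta\equiv0$ with $B(v)=B(v')$. That set is a basis because $\mathcal J>0$, and a basis determines $x$ and $z$.

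(b) Let $\varphi$ be the density of $(b,c)$. By (a), $\tilde E$ is injective where $\tilde{\mathcal J}>0$, so $\int\varphi(\tilde E)\tilde{\mathcal J}\,dv\,dy\le1$. Let
$$Y=\frac{\varphi(\tilde E(v,y))\,\tilde{\mathcal J}(v)}{\varphi(E(v,y))\,\mathcal J(v)}$$
at the solution on the first curve, and let $Y=0$ if there is none. Changing variables by $E$ shows that $Y$ has mean at most one. Hence $Y\le2/\delta$ with probability at least $1-\delta/2$.

The vector $g=((AA^T)^{-1/2}(b-\bar b),\,c-\bar c)$ is standard Gaussian in $\mathbb R^{m+n}$. Replacing $E$ by $\tilde E$ moves it by at most $d$. Therefore
$$\log\big(\varphi(\tilde E)/\varphi(E)\big)\ge-\|g\|d-d^2/2.$$
With probability at least $1-\delta/2$, we have $\|g\|\le\sqrt{2n}+\sqrt{2\log(2/\delta)}$. Since $d\sqrt{2\log(2/\delta)}\le d^2/2+\log(2/\delta)$, the bound (7) follows. □

As a first application, we quantify how quickly the Newton systems of the usual central path become easy.

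**Proposition 4.1** *Fix $0<\mu\le\sigma^2$ and put $\bar k=6n\sqrt\mu/\sigma+3\log(2/\delta)$. With probability at least $1-\delta$, the following holds if the central point $(x,z)$ with $xz=\mu$ exists.*

*(a) For $B=\{i:x_i>z_i\}$ and $\theta=x/z$, we have $\sum_ip_i\le\bar k$.*

*(b) There is a basis $S$ such that conjugate gradients on $A\Theta A^T$, preconditioned by $A_S\Theta_SA_S^T$, reduces the energy norm of the error by a factor $\varepsilon$ in $O(\bar k\log n+\log(1/\varepsilon))$ steps.*

**Proof.** (a) Let $t=\sqrt\mu$. Almost surely no $x_i$ equals $z_i$, and the central point is the solution on the curve $(r+t,\ t^2/(r+t))$. Take $(r+2t,\ 2t^2/(r+t))$ as the second curve, so that $d\le t\sqrt{2n}$. The left side of (7) is $\log\mathcal D_B(2\omega)-\log\mathcal D_B(\omega)$. By convexity of $F$, this is at least $\log2\cdot\sum_ip_i$. The right side is at most $4nt+2\log(2/\delta)$.

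(b) Draw $S$ with probability proportional to its term in (5). Then $i\in S\triangle B$ with probability $p_i$, so the entropy of $S$ is at most $\sum_ip_i\log(e/p_i)\le(\bar k+1)\log(en)$. For the most likely $S$, this number bounds the log determinant of the preconditioned matrix. All its eigenvalues are at least $1$, so only $O(\bar k\log n)$ exceed $2$. Use the residual polynomial with a root at each of these, and all other roots at $3/2$. □

The algorithm below does not need to find this basis.

### 4.2 The regularized problem

For $0\le\rho\le1$, consider the curve $(r,-\rho r)$. Writing $v_\pm$ for the positive and negative parts of $v$, its equations are
$$A(v_+-\rho v_-)=b,\qquad c-(v_--\rho v_+)\in\mathcal R(A^T). \tag{8}$$
For $\rho=0$ the solutions are the vectors $v^*=x^*-z^*$ of optimal pairs. The data for which some solution of (8) has a zero entry, or has $\mathcal J=0$, lie in finitely many proper subspaces. We discard this null event. An optimal pair, if it exists, is then unique, and $B(v^*)$ is a basis.

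Let $\Pi$ be the orthogonal projector onto $\mathcal N(A)$, let $U$ be the reflection $h\mapsto h-2\Pi h$, and put $f_0=A^T(AA^T)^{-1}b+\Pi c$.

**Lemma 4.2** *For $\rho>0$, the system (8) is the fixed point equation of the map*
$$v\mapsto\frac{U\big(2f_0-(1-\rho)|v|\big)}{1+\rho}, \tag{9}$$
*which contracts by the factor $(1-\rho)/(1+\rho)$. If $v^*$ exists, the fixed point $v$ satisfies*
$$\|v\|\le\|v^*\|,\qquad\sum_{i:\,v_iv_i^*<0}|v_iv_i^*|\le\frac\rho4\|v^*\|^2. \tag{10}$$

**Proof.** Substitute $v_\pm=(|v|\pm v)/2$ in (8), and add the components in $\mathcal R(A^T)$ and $\mathcal N(A)$. This gives the equivalent equation $(1-\rho)|v|+(1+\rho)Uv=2f_0$, and hence (9).

The vectors $v_+-\rho v_--x^*$ and $v_--\rho v_+-z^*$ are orthogonal. Expanding their inner product gives
$$v_+^Tz^*+v_-^Tx^*=\rho\big(v_+^Tx^*+v_-^Tz^*-\|v\|^2\big)\le\rho\|v\|\big(\|v^*\|-\|v\|\big).$$
The left side is the sum in (10), and both bounds follow. □

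The map (9) is a damped Peaceman–Rachford iteration [13].

From now on fix $t\in[1/n,1]$, and set
$$\rho_0=t^3/R^2,\qquad\tau=6t,\qquad\gamma=\frac{\delta^2}{3600n},\qquad\hat\omega(v)=\frac{\tau^2}{(|v|+\tau)^2}+2\rho_0 .$$
Let $v^0$ solve (8) for $\rho=\rho_0$. Put
$$B=B(v^0),\qquad B^*=B(v^*),\qquad\mathcal M=B\triangle B^*,\qquad D^*=\det(A_{B^*})^2.$$
Thus $\mathcal M$ is the set of variables that $v^0$ misclassifies.

**Proposition 4.2** *With probability at least $1-\delta$, if an optimal pair satisfies (3), then the following hold for both $v=v^*$ and $v=v^0$.*

*(a) $\min_i|v_i|\ge\gamma$.*

*(b) $\#\{i:|v_i|<\tau\}=\tilde O(nt)$ and $|\mathcal M|=\tilde O(nt)$.*

*(c) $\log\mathcal D_{B(v)}(\hat\omega(v))\le\log D^*+\tilde O(nt)$.*

**Proof.** We apply Lemma 4.1 three times for each $\rho\in\{0,\rho_0\}$, with failure probability $\delta'=\delta/6$ and first curve $(r,-\rho r)$.

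Consider the second curve $\tilde\alpha(r)=r+\min(\lambda r,\tau')$, $\tilde\eta=-\rho\tilde\alpha$. It has $d\le\tau'\sqrt{2n}$, and by (6),
$$\tilde{\mathcal J}/\mathcal J=(1+\lambda)^{\#\{i:\,|v_i|<\tau'/\lambda\}}.$$

(a) Take $\tau'=1/n$ and $\lambda=100/\delta'^2$. The right side of (7) is at most $3+2\log(2/\delta')$, which is less than $\log(1+\lambda)$. So no $|v_i|$ is below $\tau'/\lambda=\gamma$.

(b) Taking $\tau'=\tau$ and $\lambda=1$ gives the first count. By (10), $\sum_{\mathcal M}|v_i^0v_i^*|\le nt^3/4$. Hence only $O(nt)$ indices in $\mathcal M$ have both $|v_i^0|\ge\tau$ and $|v_i^*|\ge\tau$.

(c) Take $\tilde\alpha(r)=r+\tau$ and $\tilde\eta(r)=\tau^2/(r+\tau)-2\rho_0r$. Since $\|v\|\le R\sqrt n$, we have $d=O(t\sqrt n)$. Thus
$$\log\mathcal D_{B(v)}(\hat\omega(v))\le\log\mathcal D_{B(v)}(\rho\mathbf 1)+\tilde O(nt).$$
For $\rho=0$ this is the claim, because $\mathcal D_{B^*}(0)=D^*$. For $\rho=\rho_0$, Lemma 3.3 with $K=\mathcal M$ gives $\log\mathcal D_B(\rho_0\mathbf 1)\le\log\mathcal D_{B^*}(\hat\omega(v^*))+\tilde O(nt)$, and the claim follows from the first case. □

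## 5 Barrier design

### 5.1 Weights

Let $L=\log n$ and $0\le\beta\le1-1/L$. For $I\in\{B,N\}$ and $u\in\mathbb R^n$, define $a\in\mathbb R^I$, extended by zero outside $I$, by
$$e^{a_i}=p_i(u+\beta a)+1/n\qquad(i\in I). \tag{11}$$
For $\beta=0$ this is explicit. For $\beta>0$ it is the stationarity condition of
$$F(u+\beta a)-\beta\sum_{i\in I}\big(e^{a_i}-a_i/n\big). \tag{12}$$
By Lemma 3.1(c), the function (12) is strictly concave in $w=e^a$. It tends to $-\infty$ at the boundary of the orthant and at infinity. So (11) has a unique solution, and $1/n\le w_i\le2$.

Let $V_I(u)$ be the value of (12) at this solution, and let $p^I=p(u+\beta a)$. Define
$$V(u)=V_B(u)+V_N(u)+\frac1n\sum_iu_i,\qquad\pi=p^B+p^N+\frac1n,\qquad k=\sum_i\pi_i .$$
Then $1/n\le\pi_i\le3$, $k\ge1$, and $w_i\le\pi_i$ on $I$. We measure changes of $u$ and of $a$, respectively, in the norms
$$[h]_\pi=\|h\|_\infty+\|h\|_\pi,\qquad\langle h\rangle_w=\|h\|_\infty+8L\|h\|_w .$$

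**Lemma 5.1** *There is an absolute constant $c_0>0$ for which the following hold.*

*(a) $\nabla V=\pi$ and $0\preceq\nabla^2V\preceq2L\,\mathrm{diag}(\pi)$.*

*(b) Suppose that $u$ changes by at most $c_0L^{-3}$ in $[\cdot]_\pi$, or that $\beta$ changes by at most $c_0L^{-4}/\sqrt k$. Then each entry of $\pi$ and $w$ changes by a factor of at most $1.1$, and $a$ changes by at most $1/(32L)$ in $\langle\cdot\rangle_w$.*

*(c) Within distance $1/(8L)$ of the solution of (11), the map $a\mapsto\log(p_I(u+\beta a)+1/n)$ contracts by the factor $1-1/(4L)$ in $\langle\cdot\rangle_w$.*

**Proof.** (a) Stationarity gives $\nabla V_I=p^I$. Let $W=\mathrm{diag}(w)$, and evaluate $C$ at $u+\beta a$. Differentiating (11) gives
$$(W-\beta C_{II})\,da=C_{I\cdot}\,du. \tag{13}$$
Since $C_{II}\preceq W$, we have $W-\beta C_{II}\succeq W/L$ and $C_{\cdot I}W^{-1}C_{I\cdot}\preceq C$. Therefore
$$0\preceq\nabla^2V_I=C+\beta C_{\cdot I}(W-\beta C_{II})^{-1}C_{I\cdot}\preceq LC\preceq2L\,\mathrm{diag}(p^I).$$

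(b) The same inequalities give $\|da\|_w\le2L\|du\|_\pi$. Row $i$ of (13) reads
$$(w_i-\beta p_i^I)\,da_i=(C\,du)_i-\beta(Q\,da)_i .$$
Lemma 3.1(b) and (c) now give
$$\|da\|_\infty\le L\big(2\|du\|_\infty+\|da\|_w\big),\qquad|dp_j^I|\le2p_j^I\big(\|du\|_\infty+\|da\|_\infty\big).$$
So $\langle da\rangle_w$ and $\|d\log\pi\|_\infty$ are $O(L^2)[du]_\pi$. Integrate along the segment. The norms stay comparable while $\pi$ and $w$ have changed by less than a factor $2$, and for small $c_0$ they never change by more than $1.1$. A change $d\beta$ enters (13) as $du=a\,d\beta$, and $[a]_\pi\le2L\sqrt k$.

(c) The derivative of the map is $T=\beta\tilde W^{-1}C_{II}$, where $\tilde W=\mathrm{diag}(p_I+1/n)$ at the current point. By Lemma 3.1(b), $\tilde W$ is within a factor $e^{1/(4L)}$ of $W$. By Lemma 3.1(c),
$$\|Th\|_w\le\beta e^{1/(4L)}\|h\|_w\le\Big(1-\frac1{2L}\Big)\|h\|_w,\qquad\|Th\|_\infty\le\beta\|h\|_\infty+2\|h\|_w .$$
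Add $8L$ times the first bound to the second. □

The iteration in (c) is a form of the fixed point iteration for Lewis weights [6], [16]. Each step is one factorization. After any change covered by (b), the weights can therefore be updated to accuracy $e^{-O(\ell)}$ with $\tilde O(1)$ factorizations.

The next lemma shows that the value of the barrier controls the total weight.

**Lemma 5.2** *Suppose that $\omega=e^u\ge\rho$, with $0<\rho\le1$. Then*
$$\log D^*+\frac1{4L}\sum_{i=1}^np_i^I-O\big((|\mathcal M|+1)\log(n/\rho)\big)\ \le\ V_I(u)\ \le\ \log\mathcal D_B(2\omega).$$

**Proof.** The upper bound holds because $a_i\le\log2$ and $e^{a_i}\ge a_i/n$.

For the lower bound, let $\Sigma=\sum_{i\in I}p_i^I$. By (11), $V_I(u)\ge F(u+\beta a)-\beta\Sigma-2L$. Obtain $\omega'$ from $e^{u+\beta a}$ by dividing the entries in $I$ by $2L$. Concavity in $\omega_I$ gives
$$F(u+\beta a)\ge\log\mathcal D_B(\omega')+\Big(1-\frac1{2L}\Big)\Sigma .$$
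The term $S=B^*$ of (5) gives $\log\mathcal D_B(\omega')\ge\log D^*-|\mathcal M|\log(2Ln/\rho)$. Finally, $1-1/(2L)-\beta\ge1/(2L)$, and $\sum_{i=1}^np_i^I\le2\Sigma+|\mathcal M|$ by Lemma 3.1(a). □

### 5.2 Centers

Now take $\beta=1-1/L$. For $\mu,\rho>0$ and $s>0$, define
$$\omega(s)=\frac{\mu}{s^2}+\rho,\qquad\chi=\frac{\mu}{\mu+\rho s^2},\qquad\Phi(s)=\mu V(\log\omega(s))+\frac\rho2\|s\|^2 .$$
The entries of $u=\log\omega(s)$ have derivatives $u'=-2\chi/s$ and $u''=2\chi(3-2\chi)/s^2$. In particular,
$$-\nabla\Phi(s)=2\mu\pi\chi/s-\rho s. \tag{14}$$
A *center* is a pair $(s,q)\in\mathcal F$ with $s>0$ and $q=-\nabla\Phi(s)$. Put
$$\Lambda=\mathrm{diag}(\pi\omega\chi^2+\rho),\qquad|h|_s=\frac{\|h\|_\Lambda}{\sqrt\mu}+\Big\|\frac hs\Big\|_\infty,\qquad\mathrm{res}(s,q)=\frac{\|q+\nabla\Phi(s)\|_{\Lambda^{-1}}}{\sqrt\mu}.$$

**Lemma 5.3** *(a) $\Lambda\preceq\nabla^2\Phi\preceq14L\Lambda$.*

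*(b) Let $G$ be diagonal with $\Lambda\preceq G\preceq56L\Lambda$. In Lemma 3.2 with $G$ in place of $\Omega$, we have $|\Delta s|_s=\tilde O\big(\|\Delta f\|_{\Lambda^{-1}}/\sqrt\mu\big)$.*

**Proof.** (a) We have
$$\nabla^2\Phi=\mu\,\mathrm{diag}(u')\,\nabla^2V\,\mathrm{diag}(u')+\mathrm{diag}(\mu\pi u''+\rho).$$
Use $\mu/s^2=\omega\chi$ and Lemma 5.1(a).

(b) Since $\rho=\omega(1-\chi)$ and $\pi\le3$, we have $\pi_j\omega_j/4\le\Lambda_{jj}\le3\omega_j$. Fix $i$, and let $I$ be its side of the partition. On $I$, we have $w_j^\beta\le ew_j\le e\pi_j$, because $w_j\ge1/n$.

Define $\tilde\omega_j=\omega_jw_j^\beta/(4e)$ on $I$, and $\tilde\omega_j=168L\omega_j$ elsewhere. Then $G_{jj}\ge\tilde\omega_j$ on $I$, and $G_{jj}\le\tilde\omega_j$ elsewhere. Also, $\tilde\omega$ is within a factor $168L$ of $e^{u+\beta a}$. By Lemma 3.1(d) and (b), the ratio in Lemma 3.2, evaluated at $G$, is at most
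$$\frac{p_i(\log\tilde\omega)}{\tilde\omega_i}\le4e(168L)^2\,\frac{p_i^I}{\omega_iw_i^\beta}=\tilde O(1/\omega_i)=\tilde O(s_i^2/\mu).$$
The two bounds of Lemma 3.2 now control the two terms of $|\Delta s|_s$. □

Part (b) is the purpose of the weights. It limits the relative change of every large variable, including those of weight near $1/n$.

**Lemma 5.4** *There is $\varepsilon>0$, with $1/\varepsilon=\tilde O(1)$, for which the following holds. Suppose we know $(s,q)\in\mathcal F$ with $s>0$ and $\mathrm{res}(s,q)\le\varepsilon$, together with its weights. Then a center exists, and $\tilde O(1)$ factorizations produce a pair in $\mathcal F$ with residual at most $\varepsilon/4$, together with its weights. The vectors $s$ and $\pi$ of this pair are entrywise within a factor $2$ of those of the center.*

**Proof.** Let $\mathcal B=\{s+h:|h|_s\le c_1L^{-3}\}$, with $c_1$ a small constant. The formula for $u'$ gives $[u(s+h)-u(s)]_\pi=O(|h|_s)$ on $\mathcal B$. So Lemma 5.1(b) applies throughout $\mathcal B$. In particular, $s$, $\pi$ and $\Lambda$ vary by less than a factor $2$ there, and the weights anywhere in $\mathcal B$ can be computed from those at $s$.

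Choose a diagonal $G$ between $28L\Lambda(s)$ and $56L\Lambda(s)$. By Lemma 5.3(a), $G/(112L)\preceq\nabla^2\Phi\preceq G$ on $\mathcal B$. For $s'\in\mathcal B$, let $(\mathcal Ts',q^+)\in\mathcal F$ solve
$$q^++G\,\mathcal Ts'=Gs'-\nabla\Phi(s'). \tag{15}$$
The right sides for $s'$ and $s''$ differ by $(G-H)(s'-s'')$, where $H$ is an average of Hessians. Lemmas 3.2 and 5.3(b) give
$$\|\mathcal Ts'-\mathcal Ts''\|_G\le\Big(1-\frac1{112L}\Big)\|s'-s''\|_G,\qquad|\mathcal Ts'-\mathcal Ts''|_s=\tilde O\Big(\frac{\|s'-s''\|_G}{\sqrt\mu}\Big).$$
Comparing (15) at $s'=s$ with the pair $(s,q)$ gives $|\mathcal Ts-s|_s=\tilde O(\varepsilon)$.

The increments of the iteration started at $s$ therefore have total length $\tilde O(\varepsilon)$ in $|\cdot|_s$. For small $\varepsilon$, the iterates stay in the ball of half the radius and converge to a fixed point, which is a center. The residual vector after a step is $-(G-H)(\mathcal Ts'-s')$, with $H$ again an average of Hessians. So $\tilde O(1)$ steps bring the residual below $\varepsilon/8$.

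A relative error $\varepsilon'$ in $\pi$ changes the right side of (15) by $O(\varepsilon'\sqrt{n\mu})$ in $\|\cdot\|_{\Lambda^{-1}}$. By the contraction, this changes all iterates and residuals by $\tilde O(\varepsilon'\sqrt n)$. Weights of accuracy $e^{-O(\ell)}$ are thus sufficient. □

**Lemma 5.5** *Keep $(s,q)$ fixed, and multiply $\mu$, or both $\mu$ and $\rho$, by $e^{\pm\xi}$, where $0\le\xi\le c_2L^{-3}/\sqrt k$ for a small constant $c_2$. Then Lemma 5.1(b) applies to the change of $u$. The new residual is at most*
$$2\,\mathrm{res}(s,q)+O(L\xi\sqrt k)+O\big(\xi\sqrt{\rho/\mu}\,\|s\|\big),$$
*and the last term is absent if $\rho$ is unchanged.*

**Proof.** Each $u_i$ changes by at most $\xi$, so $[\Delta u]_\pi\le2\xi\sqrt k$. Lemma 5.1(b) therefore applies, and $\Lambda$ changes by less than a factor $2$. By Lemma 5.1(a), $\|\Delta\pi\|_{1/\pi}=O(L\xi\sqrt k)$. The vector $\mu\chi$ changes by factors $1+O(\xi)$. Insert these changes in (14), and use the bounds
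$$\|\mu\chi h/s\|_{\Lambda^{-1}}^2\le\mu\|h\|_{1/\pi}^2,\qquad\|\rho s\|_{\Lambda^{-1}}^2\le\rho\|s\|^2 .\qquad\square$$

## 6 Two-Phase Algorithm Design

### 6.1 Switching and choice of parameters

The parameter $t$ determines when to switch. Phase one solves (8) at $\rho_0=t^3/R^2$, accurately enough to read off the partition $B$. In the variables of this partition, $s^0=|v^0|$ and $q^0=-\rho_0s^0$ form a pair in $\mathcal F$. By (14), this pair is nearly a center when $\mu$ is tiny.

Phase two must remove the regularization. By Lemma 5.5, this is fast only when $\mu$ is large enough compared with $\rho$, so we first increase $\mu$. Let $\nu_0=e^{-\kappa\ell}$, where $\kappa$ is a large absolute constant. The parameters follow two legs:

1. $\rho=\rho_0$ is fixed, and $\mu$ increases from $\nu_0t^2$ to $t^2$.
2. $(\mu,\rho)=\nu\,(t^2,\rho_0)$, and $\nu$ decreases from $1$ to $\nu_0$.

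### 6.2 Implementation

The input is $A,b,c,\sigma,R,\delta,t$. The step length $\xi$ equals $(nt)^{-1/2}$ divided by a sufficiently large fixed power of $2\ell$.

**Step 1 (phase one).** Starting from zero, apply (9) with $\rho=\rho_0$ a total of $\lceil\rho_0^{-1}\log(2R\sqrt n/\gamma)\rceil$ times. Let $B$ be the index set of the positive entries.

**Step 2 (switch).** Compute $(s,q)\in\mathcal F$ with $q+\rho_0s=0$. Set $\mu=\nu_0t^2$ and $\rho=\rho_0$.

**Step 3.** Compute the weights at $s$. To do so, raise $\beta$ from $0$ to $1-1/L$ in steps of at most $\xi$, updating by Lemma 5.1(c).

**Step 4 (phase two).** Follow the two legs in steps of at most $\xi$ in $\log\mu$. After each step, update the weights and recenter by Lemma 5.4.

**Step 5.** Let $\hat B=B\triangle\{i:s_i<\sqrt\mu\}$. Return its basic solution if $\hat B$ is a primal and dual feasible basis.

Every loop runs a prescribed number of times. The algorithm reports failure if an operation is undefined or the last test fails.

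## 7 Complexity Results and Discussions

It remains to bound the total weight along both legs. The centers depend on the random data in a complicated way, but convexity lets us compare them with $v^0$ and $v^*$. Let $(s^*,q^*)$ be the optimal pair in the variables of $B$. Thus $q_i^*=|v_i^*|$ and $s_i^*=0$ on $\mathcal M$, and the roles are reversed elsewhere.

**Proposition 7.1** *Assume (3) and the conclusions of Proposition 4.2, and write $\nu=\rho/\rho_0$.*

*(a) At $s^0$, with the parameters of Step 2, $k=\tilde O(nt)$ for every $\beta\in[0,1-1/L]$.*

*(b) Every center on either leg satisfies*
$$k+\frac\rho\mu\|s-s^0\|^2+\frac{1-\nu}\mu\,s^Tq^*=\tilde O(nt).$$
*On the second leg, also $\rho\|s\|^2=\tilde O(\mu nt)$.*

*The implied constants grow at most linearly with $\kappa$.*

**Proof.** Consider the pair $(s',q')=(1-\nu)(s^*,q^*)+\nu(s^0,q^0)\in\mathcal F$. We claim that
$$\log\mathcal D_B(2\omega(s'))\le\log D^*+\tilde O(nt). \tag{16}$$
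Since $s'\ge\nu_0\gamma$, all entries of $\omega(s')$ and $\hat\omega$ lie between $e^{-O(\ell)}$ and $e^{O(\ell)}$. Take $v=v^0$ if $\nu\ge1/2$, and $v=v^*$ otherwise. Let $K=\mathcal M\cup\{i:|v_i|<\tau\}$. Outside $K$ we have $s_i'\ge|v_i|/2$, so
$$2\omega_i(s')\le8t^2/v_i^2+2\rho_0\le\hat\omega_i(v).$$
Lemma 3.3 and Proposition 4.2 now give (16).

(a) For $\nu=1$ we have $s'=s^0$. Combine (16) with Lemma 5.2.

(b) At a center, convexity of $\Phi$ and (4) give
$$\Phi(s')\ge\Phi(s)-q^T(s'-s)=\Phi(s)-q'^T(s'-s).$$
Substitute $q'=(1-\nu)q^*-\rho s^0$ and complete the squares. Writing $V[s]$ for $V(\log\omega(s))$, we obtain
$$\mu V[s]+\frac\rho2\|s-s^0\|^2+(1-\nu)s^Tq^*\ \le\ \mu V[s']+\frac\rho2\|s'-s^0\|^2+(1-\nu)s'^Tq^* . \tag{17}$$

On the first leg, the last two terms on the right vanish. On the second leg, $\rho nR^2=\mu nt$. There (10) gives $\|s'-s^0\|^2\le2nR^2$ and $s'^Tq^*=\nu(s^0)^Tq^*\le\rho nR^2/4$. So these two terms total at most $2\mu nt$.

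By Lemma 5.2 and (16),
$$V[s']\le2\log D^*+\tilde O(nt),\qquad V[s]\ge2\log D^*+\frac{k-1}{4L}-\tilde O(nt).$$
Inserting these bounds in (17) proves the first assertion. The second follows from $\rho\|s^0\|^2\le\mu nt$. The constant $\kappa$ has entered only through the logarithms in Lemmas 3.3 and 5.2 and the term $\frac1n\sum_iu_i$. □

**Theorem 1** *Let $A$ be any matrix of full row rank, and let $b,c$ follow (2). Let $R\ge1$, $\delta\in(0,1/2)$ and $t\in[1/n,1]$. In exact arithmetic, the two-phase algorithm uses*
$$O(R^2t^{-3}\ell)\ \text{ solves with }AA^T\qquad\text{and}\qquad\tilde O(\sqrt{nt})\ \text{ factorizations}.$$
*Any pair that it returns is optimal. With probability at least $1-\delta$, either (1) has no optimal pair satisfying (3), or the algorithm returns that pair.*

**Proof.** Step 1 has $O(\ell/\rho_0)$ iterations. Steps 3 and 4 have $O(\ell/\xi)$ steps, each of $\tilde O(1)$ factorizations. This gives the counts, and Step 5 certifies the output.

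Now assume (3) and the conclusions of Proposition 4.2. By Lemma 4.2, Step 1 ends within $\gamma/2$ of $v^0$, so it finds $B=B(v^0)$. By Lemma 3.2, Step 2 then finds $(s^0,q^0)$ exactly. Step 3 is justified by Proposition 7.1(a) and Lemma 5.1.

At the start of Step 4, (14) and $\Lambda_{ii}\ge\rho_0$ give
$$\mathrm{res}(s^0,q^0)^2\le\frac{36n\mu}{\gamma^2\rho_0}.$$
This is below $(\varepsilon/4)^2$ for large $\kappa$. The first parameter step is justified by Proposition 7.1(a). Before each later step, Lemma 5.4 has placed the current pair within a factor $2$ of a center. Proposition 7.1(b) then gives $k=\tilde O(nt)$, and on the second leg $\rho\|s\|^2/\mu=\tilde O(nt)$. By Lemma 5.5 and the choice of $\xi$, each step raises the residual to at most $\varepsilon$. Lemma 5.4 returns it to $\varepsilon/4$. So Step 4 reaches the end of the second leg.

Let $(s,q)$ be the final center. For $i\in\mathcal M$, Proposition 7.1(b) gives $\gamma s_i\le s^Tq^*=\tilde O(\mu n)$.

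For the other indices, (4) and (14) give $q^Ts^*=q^Ts-s^Tq^*\le2\mu k$. Hence
$$\sum_i\frac{2\mu\pi_i\chi_is_i^*}{s_i}=(q+\rho s)^Ts^*\le2\mu k+\rho\|s\|\,\|s^*\|=\tilde O(\mu n).$$
If $i\notin\mathcal M$ and $s_i\le1$, then $\chi_i\ge1/2$, $\pi_i\ge1/n$ and $s_i^*\ge\gamma$. Thus $1/s_i=\tilde O(n^2/\gamma)$ for all $i\notin\mathcal M$.

The implied constants grow at most linearly with $\kappa$, while $\mu\le e^{-\kappa\ell}$. For large $\kappa$, we therefore have $s_i<\sqrt\mu/2$ on $\mathcal M$, and $s_i>2\sqrt\mu$ elsewhere. The computed point is within a factor $2$ of the center, so $\hat B=B\triangle\mathcal M=B^*$. □

**Corollary 7.1** *In the setting of Theorem 1, suppose that $1\le R\le n^{1/4}$. Then the same guarantee holds with a total of $\tilde O(n^{3/7}R^{2/7})$ solves and factorizations.*

**Proof.** Take $t=(R^4/n)^{1/7}$. Then $R^2t^{-3}=\sqrt{nt}=n^{3/7}R^{2/7}$. □

For a broad class of problems, condition (3) holds automatically.

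**Corollary 7.2** *Write the problem $\min\{h^Tx+\|Mx-f\|_1:0\le x\le\mathbf 1\}$ in standard form, with $n$ variables and constraints*
$$x+x'=\mathbf 1,\qquad Mx-e^++e^-=f.$$
*Suppose that $\|M\|\le1$ and $\|f\|,\|h\|\le\sqrt n$. Perturb this LP by (2), with $n^{-1/4}\le\sigma\le(32\log(4n/\delta))^{-1/2}$. With probability at least $1-2\delta$, it is solved exactly with $\tilde O(n^{3/7}\sigma^{-2/7})$ solves and factorizations.*

**Proof.** With probability at least $1-\delta$, all entries of $\sigma g_1$ and $\sigma g_2$ are at most $1/4$ in absolute value. The right-hand sides of $x+x'$ then lie in $[1/2,3/2]$, and the costs of $e^\pm$ lie in $[3/4,5/4]$. So an optimal pair exists.

At this pair, the entries of $x$ and $x'$ are $O(1)$. So are the multipliers $y_2$ of the second block of equations, and the dual slacks of $e^\pm$. One of each pair $e_i^\pm$ vanishes, so $\|e^\pm\|=O(\sqrt n)$. Likewise, one of the dual slacks of $x_i$ and $x_i'$ vanishes, and their difference is $(h-M^Ty_2)_i+O(1)$. Hence (3) holds with $R=O(1/\sigma)$. Apply Theorem 1 with $t=\min\{1,(R^4/n)^{1/7}\}$. □

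**Remark 7.1** Phase one reuses a single factorization, so it may pay to switch later. For $R\le\sqrt n$, the choice $t=(R^2/n)^{1/3}$ in Theorem 1 gives $\tilde O(n)$ solves with $AA^T$ and $\tilde O((nR)^{1/3})$ factorizations.

**Remark 7.2** Matrix inversion has polylogarithmic arithmetic depth with polynomial work [8], [4]. Under its hypotheses, Corollary 7.1 is therefore also a bound on parallel depth in our model of arithmetic.

## 8 Conclusions

For every constraint matrix of full row rank, Gaussian noise in the right-hand side and cost limits the number of variables that remain undecided at a given barrier parameter. The determinant of the reduced augmented matrix both measures this number and supplies a barrier that exploits it. When the optimal pair has norm at most $R\sigma\sqrt n$ with $1\le R\le n^{1/4}$, the resulting two-phase method finds it with high probability after $\tilde O(n^{3/7}R^{2/7})$ factorizations, in exact arithmetic.

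Three questions remain: (a) whether the exponent $3/7$ can be lowered, for instance by a faster first phase; (b) whether sketched leverage scores can replace exact ones, as they do in [12] and [9]; (c) whether the large logarithmic factors can be reduced enough for computation in floating point arithmetic.
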